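# Inference for Batched Bandits without Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments run by bandit algorithms yield dependent data, on which the usual normal approximations can fail. Zhang, Janson, and Murphy showed that when data arrive in batches, the standardized least squares estimators of the separate batches are asymptotically independent and normal. Their proof, like a later and more direct one, rests on a martingale central limit theorem. We give a proof that uses only Taylor's formula, the tower property, and Lévy's continuity theorem. It covers the strongest form of their theorem, with weak moments and any clipping rate $f(n)$ for which $nf(n)\to\infty$. The same argument handles contextual bandits, where it removes the requirement of a constant clipping rate.

## 1 Introduction

Bandit algorithms let an experimenter move participants toward better treatments while a study is running. Afterwards, the experimenter usually wants a confidence interval for the margin, that is, the gap between the mean rewards of two arms. Because early rewards determine later sample sizes, the ordinary least squares (OLS) estimator on the pooled data need not be asymptotically normal.

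Zhang, Janson, and Murphy [12] solved this problem for studies with a fixed number $T$ of batches, each of size $n\to\infty$. Their Batched OLS (BOLS) estimator fits and standardizes each batch separately. Their main theorem says that the $T$ resulting statistics converge jointly to independent normals, whatever the margin, and even if the mean rewards change between batches.

**Our main contribution is a short, self-contained proof of this theorem.** Given the past and the current actions, a batch is a fixed-design regression with independent errors. Its conditional characteristic function is therefore a product, and Taylor's formula shows that the product tends to a *non-random* Gaussian limit. A non-random factor can be taken out of an expectation, so the batches can be removed one at a time. All we need from the bandit algorithm is that the number of pulls of each arm tends to infinity.

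**We also obtain short proofs of the two companion results in [12].** The first is asymptotic normality for contextual bandits, which we extend to vanishing clipping rates. The second is the non-normality of pooled OLS under Thompson Sampling. The proof of the main theorem is complete in Appendix A and uses neither.

## 2 Related Work

**Proofs by Martingale Central Limit Theorems** The proof in [12] first shows that each arm count, divided by its conditional mean, tends to one. It exchanges the two by Slutsky's theorem, applies the Cramér–Wold device, and verifies the three hypotheses of Dvoretzky's martingale central limit theorem (CLT) [3]. It then revisits the verification for the margin and for contexts.

The simplest earlier argument we know, and the closest to ours, is that of Kemper and Rostam-Afschar [7]. They condition on the realized actions of each batch, which makes the conditional variance of the standardized statistic exactly constant. We use this observation too. They go on to build a filtration over all individual observations, verify a Lyapunov condition, and invoke a martingale CLT. Their theorem concerns the sum of the batch statistics and allows the variance to depend on the arm. Ying, Khamaru, and Zhang [11, Proposition 2.1] use conditions on predictable weights like those in our Lemma 1, again with a martingale CLT. The two-arm proofs compare as follows.

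| | [12] | [7] | This paper |
|---|---|---|---|
| CLT cited | martingale | martingale | none |
| Fact used about an arm count $N$ | $N/(n\pi)\to1$ | $N$ is of order $n$ | $N\to\infty$ |
| Clipping rate | $nf(n)\to\infty$ | constant | $nf(n)\to\infty$ |
| Moments | Condition 1 | order $2+\delta$ | Condition 1 |
| Limit obtained | joint | sum over batches | joint |

**Classical Arguments for Independent Data** The first step of our proof is the textbook characteristic function proof of Lindeberg's theorem [1, Sections 26–27], carried out conditionally. That fixed-design least squares is asymptotically normal when no observation has much leverage goes back to Eicker [4] and Huber [6].

**Stage-Wise Arguments for Adaptive Experiments** Conditioning on one stage at a time is also an established idea. It underlies combination tests in adaptive clinical trials [2], the two-stage limit theory of Niu and Ren [8], and the backward recursion that Park and Yoshida [9] use for asymptotic expansions. Hirano and Porter [5] give general Gaussian limit representations for batched experiments. We claim none of these ingredients as new. Our point is that their most elementary forms already prove the full theorem of [12].

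## 3 Problem Formulation

**Setup and Notation** We begin with two arms. In batch $t\in[1:T]$, the algorithm chooses actions $A_{t,1},\dots,A_{t,n}\in\{0,1\}$ and then observes the rewards
$$R_{t,i}=\beta_{t,A_{t,i}}+\epsilon_{t,i}.$$
The means $\beta_{t,k}$ are non-random, and the margin is $\Delta_t=\beta_{t,1}-\beta_{t,0}$. Let $H_t$ be the $\sigma$-field generated by the first $t$ batches, and let
$$\mathcal G_t=\sigma(H_{t-1},A_{t,1},\dots,A_{t,n}).$$
As in [12], rewards within a batch are independent: given $\mathcal G_t$, the errors $\epsilon_{t,1},\dots,\epsilon_{t,n}$ are independent with mean zero. Their conditional laws may depend on $n$, $t$, $i$, the actions, and the history.

We suppress dependence on $n$, and all limits are as $n\to\infty$ unless stated otherwise. We write $\|\cdot\|$ for the Euclidean norm and $\iota=\sqrt{-1}$. A statistic or weight whose formula involves division by zero or a singular matrix is set to zero. The proofs show that this happens with vanishing probability.

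**Condition 1** (Weak moments). There are constants $\sigma^2,M<\infty$ and a function $\varphi\ge0$ with $\varphi(x)/x\to\infty$ as $x\to\infty$ such that, for all $n,t,i$,
$$\mathbb E[\epsilon_{t,i}^2\mid\mathcal G_t]=\sigma^2,\qquad \mathbb E[\varphi(\epsilon_{t,i}^2)\mid\mathcal G_t]\le M.$$

**Condition 2** (Conditionally i.i.d. actions). Given $H_{t-1}$, the actions of batch $t$ are i.i.d. Bernoulli$(\pi_t)$, where $\pi_t$ is $H_{t-1}$-measurable.

**Exploration Constraint (Clipping)** The algorithm may choose $\pi_t$ in any way that keeps both arms in use.

**Definition 1.** The algorithm is *clipped at rate* $f(n)$ if $\mathbb P\big(f(n)\le\pi_t\le1-f(n)\big)\to1$ for each $t$.

## 4 Batched OLS Estimator

### 4.1 Multi-Arm Bandits

Let $N_{t,k}$ be the number of pulls of arm $k$ in batch $t$, and let $\hat\beta_{t,k}$ be their average reward. The BOLS estimator of the margin is $\hat\Delta_t=\hat\beta_{t,1}-\hat\beta_{t,0}$. (The display defining it in [12] has the two arms interchanged.)

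**Theorem 1** (Asymptotic normality of BOLS for multi-arm bandits). *Assume Conditions 1 and 2, and clipping at a rate with $nf(n)\to\infty$. Then*

$$\text{(a)}\qquad\Big(\sqrt{N_{t,k}}\,(\hat\beta_{t,k}-\beta_{t,k})\Big)_{t\in[1:T],\,k\in\{0,1\}}\xrightarrow{D}\mathcal N(0,\sigma^2I_{2T}),$$

$$\text{(b)}\qquad\bigg(\sqrt{\frac{N_{t,0}N_{t,1}}{n}}\,(\hat\Delta_t-\Delta_t)\bigg)_{t\in[1:T]}\xrightarrow{D}\mathcal N(0,\sigma^2I_T).$$

Theorem 3 of [12] is part (b) with $\varphi(x)=x^2$ and $f(n)=n^{-\alpha}$, $\alpha<1$. Parts (a) and (b) as stated here are the stronger versions in Appendix D of that paper.

The proof rests on one fact. If $Z_t$ is the standardized statistic of batch $t$, then
$$\mathbb E\big[e^{\iota u^\top Z_t}\mid\mathcal G_t\big]\xrightarrow{P}e^{-\sigma^2\|u\|^2/2}.$$
The limit is Gaussian, which gives normality. It does not depend on the past, which gives independence. See Appendix A.

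### 4.2 Contextual Bandits

Now there are $K$ arms, and each action is chosen after a context $C_{t,i}\in\mathbb R^d$ is seen. The history includes past contexts, and $\mathcal G_t$ also includes the contexts of batch $t$. The rewards are $R_{t,i}=C_{t,i}^\top\beta_{t,A_{t,i}}+\epsilon_{t,i}$, with errors that are again independent and centered given $\mathcal G_t$.

**Condition 3** (Conditionally i.i.d. contexts and actions). Given $H_{t-1}$, the pairs $(C_{t,i},A_{t,i})$ are i.i.d., and $\mathbb P(A_{t,i}=k\mid H_{t-1},C_{t,i})=\pi_{t,k}(C_{t,i})$ for a policy $\pi_t$ determined by $H_{t-1}$.

**Condition 4** (Bounded contexts). For constants $B,l>0$, we have $\|C_{t,i}\|\le B$ and $\mathbb E[C_{t,i}C_{t,i}^\top\mid H_{t-1}]\succeq lI_d$.

**Definition 2.** The algorithm is *conditionally clipped at rate* $f(n)$ if, with probability tending to one, $f(n)\le\pi_{t,k}(c)\le 1-f(n)$ for all $t,k,c$.

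Define
$$S_{t,k}=\sum_{i:A_{t,i}=k}C_{t,i}C_{t,i}^\top,\qquad\hat\beta_{t,k}=S_{t,k}^{-1}\sum_{i:A_{t,i}=k}C_{t,i}R_{t,i}.$$

**Theorem 2** (Asymptotic normality of BOLS for contextual bandits). *Assume Conditions 1, 3, and 4, and conditional clipping at a rate with $nf(n)\to\infty$. Fix arms $x\ne y$ and let $V_t=S_{t,x}^{-1}+S_{t,y}^{-1}$. Then*

$$\text{(a)}\qquad\Big(S_{t,k}^{1/2}(\hat\beta_{t,k}-\beta_{t,k})\Big)_{t,k}\xrightarrow{D}\mathcal N(0,\sigma^2I_{TKd}),$$

$$\text{(b)}\qquad\Big(V_t^{-1/2}\big[(\hat\beta_{t,x}-\hat\beta_{t,y})-(\beta_{t,x}-\beta_{t,y})\big]\Big)_t\xrightarrow{D}\mathcal N(0,\sigma^2I_{Td}).$$

Theorem 4 and Appendix E of [12] treat the case where $f(n)$ is a positive constant. On two points we follow the proof given there rather than the printed statement. That statement allows $f(n)=0$, under which an arm may never be pulled. It also includes a factor $V_t^{-1}$ in the estimator but omits it from the centering. Theorem 2 is proved in Appendix B.

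## 5 Asymptotic Non-Normality of Pooled OLS

Theorem 1 also gives a short route to the negative result that motivates BOLS [12, Theorem 2]. Take two arms and $T=2$. Let $\bar N_k=N_{1,k}+N_{2,k}$, and let $\hat\Delta^{\mathrm{OLS}}$ be the pooled mean reward of arm 1 minus that of arm 0.

**Theorem 3** (Non-normality under zero margin for Thompson Sampling). *Suppose that all $\beta_{t,k}$ equal a constant $\beta$, that the errors are $\mathcal N(0,1)$ given $\mathcal G_t$, and that Condition 2 holds with*
$$\pi_1=\tfrac12,\qquad\pi_2=\pi_{\min}\vee\big[\pi_{\max}\wedge\mathbb P(\tilde\beta_1>\tilde\beta_0\mid H_1)\big].$$
*Here the posterior probability is computed from independent $\mathcal N(0,1)$ priors, and $0<\pi_{\min}<\pi_{\max}<1$. Then $\sqrt{\bar N_0\bar N_1/(2n)}\;\hat\Delta^{\mathrm{OLS}}$ converges in distribution to a law that is not normal.*

The strict inequality $\pi_{\min}<\pi_{\max}$ excludes a non-adaptive design. The form of the limit is due to [12]. Appendix C rederives it and verifies that it differs from every normal law.

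## 6 Discussion

With a fixed number of batches, the dependence created by a bandit algorithm can be removed by $T$ applications of the tower property. Asymptotic normality of BOLS then reduces to a calculation with independent variables. The sampling assumptions serve only to make each observation's weight small. In particular, Theorem 1 holds for any assignment rule, randomized or not, that fixes a batch's actions before its rewards are seen and has $N_{t,k}\to\infty$ in probability.

## A Asymptotic Normality of BOLS: Multi-Arm Bandits

The only limit theorem we cite is Lévy's continuity theorem: if the characteristic functions of a sequence of random vectors converge pointwise to that of $Z$, then the vectors converge in distribution to $Z$.

**Lemma 1.** *Assume Condition 1. For each $t$, let $w_{t,1},\dots,w_{t,n}\in\mathbb R^q$ be $\mathcal G_t$-measurable, with*
$$\mathbb P\Big(\sum_iw_{t,i}w_{t,i}^\top=I_q\Big)\to1\qquad\text{and}\qquad\max_i\|w_{t,i}\|\xrightarrow{P}0.$$
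*Put $Z_t=\sum_iw_{t,i}\epsilon_{t,i}$. Then $(Z_1,\dots,Z_T)\xrightarrow{D}\mathcal N(0,\sigma^2I_{qT})$.*

**Proof of Lemma 1:** Fix $u_1,\dots,u_T\in\mathbb R^q$ and write $g(a)=e^{-\sigma^2a^2/2}$.

*One batch.* Fix $t$. Let $a_i=u_t^\top w_{t,i}$ and $a_*=\max_i|a_i|$. Given $\delta>0$, choose $b>0$ such that $x^2\le\delta\varphi(x^2)$ whenever $|x|>b$. By Taylor's formula, for all real $a$ and $x$,
$$\big|e^{\iota ax}-1-\iota ax+\tfrac12a^2x^2\big|\le\min\big(|ax|^2,|ax|^3\big)\le a^2\big(\delta\varphi(x^2)+b^3|a|\big).$$
Also $|g(a)-1+\frac12\sigma^2a^2|\le\sigma^4a^4$. Substituting $a=a_i$ and $x=\epsilon_{t,i}$ and taking conditional expectations gives
$$\big|\mathbb E[e^{\iota a_i\epsilon_{t,i}}\mid\mathcal G_t]-g(a_i)\big|\le a_i^2\eta,\qquad\eta:=\delta M+b^3a_*+\sigma^4a_*^2.\tag{1}$$

Given $\mathcal G_t$, the $a_i$ are constants and the errors are independent. For numbers in the unit disc, $|\prod z_i-\prod z_i'|\le\sum|z_i-z_i'|$. So on the event $\sum_ia_i^2=\|u_t\|^2$, whose probability tends to one,
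$$r_t:=\big|\mathbb E[e^{\iota u_t^\top Z_t}\mid\mathcal G_t]-g(\|u_t\|)\big|=\Big|\prod_i\mathbb E[e^{\iota a_i\epsilon_{t,i}}\mid\mathcal G_t]-\prod_ig(a_i)\Big|\le\|u_t\|^2\eta.\tag{2}$$
Since $a_*\xrightarrow{P}0$ and $\delta$ is arbitrary, $r_t\xrightarrow{P}0$. Since $r_t\le2$ always, $\mathbb E\,r_t\to0$.

*All batches.* Let $\psi_t=\mathbb E\exp(\iota\sum_{s\le t}u_s^\top Z_s)$, with $\psi_0=1$. The vectors $Z_1,\dots,Z_{t-1}$ are $\mathcal G_t$-measurable, so conditioning on $\mathcal G_t$ gives
$$\big|\psi_t-g(\|u_t\|)\,\psi_{t-1}\big|\le\mathbb E\,r_t\to0.$$
Hence $\psi_T\to\prod_tg(\|u_t\|)$, which is the characteristic function of $\mathcal N(0,\sigma^2I_{qT})$. $\square$

**Proof of Theorem 1:** Given $H_{t-1}$, the count $N_{t,k}$ is Binomial$(n,p)$ with $p\in\{\pi_t,1-\pi_t\}$. Therefore
$$\mathbb E\,2^{-N_{t,k}}=\mathbb E\,(1-p/2)^n\le e^{-nf(n)/2}+\mathbb P\big(p<f(n)\big)\to0,$$
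so $N_{t,k}\to\infty$ in probability. When both counts are positive, the batch-$t$ statistics in (a) and (b) equal $\sum_iw_{t,i}\epsilon_{t,i}$ with, respectively,
$$w_{t,i}=\bigg(\frac{1-A_{t,i}}{\sqrt{N_{t,0}}},\ \frac{A_{t,i}}{\sqrt{N_{t,1}}}\bigg)^{\!\top}\qquad\text{and}\qquad w_{t,i}=\sqrt{\frac{N_{t,0}N_{t,1}}n}\bigg(\frac{A_{t,i}}{N_{t,1}}-\frac{1-A_{t,i}}{N_{t,0}}\bigg).$$
In both cases $\sum_iw_{t,i}w_{t,i}^\top$ is the identity and $\|w_{t,i}\|^2\le1/\min(N_{t,0},N_{t,1})$. Lemma 1 applies. $\square$

The proof of the main theorem is now complete. The next two remarks are extensions.

**Remark 1** (Dependence within a batch). Independence can be replaced by the assumption that the zero mean and Condition 1 hold given $\mathcal G_t$ and the earlier errors of the batch. Then (1) holds under that conditioning. So $\chi_j=\mathbb E[\exp(\iota\sum_{i\le j}a_i\epsilon_{t,i})\mid\mathcal G_t]$ satisfies $|\chi_j-g(a_j)\chi_{j-1}|\le a_j^2\eta$, and iterating gives the same bound on $r_t$ as in (2).

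**Remark 2** (Unequal variances). Suppose, as in [7], that arm $k$ has variance $\sigma_{t,k}^2$ bounded away from zero, with bounded moments of some order above two. Apply Lemma 1 to the errors $\epsilon_{t,i}/\sigma_{t,A_{t,i}}$. Give each pull of arm $k$ the weight $(2k-1)\sigma_{t,k}/(N_{t,k}\sqrt{v_t})$, where $v_t=\sum_k\sigma_{t,k}^2/N_{t,k}$. The squared weights sum to one and are at most $1/\min_kN_{t,k}$. Hence $\big((\hat\Delta_t-\Delta_t)/\sqrt{v_t}\big)_t\xrightarrow{D}\mathcal N(0,I_T)$ whenever $nf(n)\to\infty$, which contains the known-variance statement of [7, Theorem 1].

## B Asymptotic Normality of BOLS: Contextual Bandits

**Proof of Theorem 2:** The proof of Lemma 1 is unchanged when $\mathcal G_t$ includes contexts, so we only check its hypotheses.

*The Gram matrices are large.* Let $m=l\,nf(n)\to\infty$. Fix $t$ and $k$, and put
$$\Gamma=\mathbb E[S_{t,k}\mid H_{t-1}]=n\,\mathbb E\big[\pi_{t,k}(C_{t,1})C_{t,1}C_{t,1}^\top\mid H_{t-1}\big].$$
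By clipping and Condition 4, the $H_{t-1}$-measurable event $\{\Gamma\succeq mI_d\}$ has probability tending to one. Condition on a history in this event, and write $\mathbb E'$ for the conditional expectation.

The vectors $U_i=\mathbb 1_{A_{t,i}=k}\,\Gamma^{-1/2}C_{t,i}$ are independent, with $\|U_i\|^2\le B^2/m$ and $\sum_i\mathbb E'U_iU_i^\top=I_d$. Adding the variances of the matrix entries gives, in Frobenius norm,
$$\mathbb E'\Big\|\sum_iU_iU_i^\top-I_d\Big\|_F^2\le\sum_i\mathbb E'\|U_i\|^4\le\frac{B^2}m\sum_i\mathbb E'\|U_i\|^2=\frac{B^2d}m.$$
By Markov's inequality, $\Gamma^{-1/2}S_{t,k}\Gamma^{-1/2}=\sum_iU_iU_i^\top\succeq\frac12I_d$ except with conditional probability at most $4B^2d/m$. Thus, with probability tending to one, $S_{t,k}\succeq\frac m2I_d$ for all $t$ and $k$.

*The weights.* Work on this last event. For (a), let $w_{t,i}\in\mathbb R^{Kd}$ have $k$th block $\mathbb 1_{A_{t,i}=k}\,S_{t,k}^{-1/2}C_{t,i}$. For (b), let
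$$w_{t,i}=V_t^{-1/2}\big(\mathbb 1_{A_{t,i}=x}\,S_{t,x}^{-1}-\mathbb 1_{A_{t,i}=y}\,S_{t,y}^{-1}\big)C_{t,i}.$$
In each case the batch-$t$ statistic is $\sum_iw_{t,i}\epsilon_{t,i}$. Indicators of different arms have product zero, so $\sum_iw_{t,i}w_{t,i}^\top$ is the identity. Finally,
$$\|w_{t,i}\|^2\le C_{t,i}^\top S_{t,A_{t,i}}^{-1}C_{t,i}\le2B^2/m\to0,$$
where for (b) we used $V_t^{-1}\preceq S_{t,x}$ and $V_t^{-1}\preceq S_{t,y}$. Lemma 1 applies. $\square$

## C Non-Normality of Pooled OLS: Thompson Sampling

**Proof of Theorem 3:** Let $\Phi$ be the standard normal distribution function.

*The limit.* Put $\xi_{t,k}=\sqrt{N_{t,k}}(\hat\beta_{t,k}-\beta)$. By Theorem 1(a), $\xi\xrightarrow{D}\zeta\sim\mathcal N(0,I_4)$. When all counts are positive, the pooled statistic is $v^\top\xi$, where
$$v_{t,k}=(2k-1)\sqrt{\frac{\bar N_0\bar N_1}{2n}}\,\frac{\sqrt{N_{t,k}}}{\bar N_k}.$$
This is a unit vector, and it is a continuous function $v(N_{1,1}/n,N_{2,1}/n)$ of the two sampling fractions. Also $N_{t,1}/n-\pi_t\xrightarrow{P}0$, since its second moment is at most $1/(4n)$.

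After the first batch, the posterior of arm $k$ is normal with mean $\beta+(\sqrt{N_{1,k}}\,\xi_{1,k}-\beta)/(1+N_{1,k})$ and variance $1/(1+N_{1,k})$. As $N_{1,k}/n\xrightarrow{P}\frac12$, it follows that
$$\pi_2=p\Big(\frac{\xi_{1,1}-\xi_{1,0}}{\sqrt2}\Big)+o_P(1),\qquad p(x):=\pi_{\min}\vee[\pi_{\max}\wedge\Phi(x)].$$
By continuous mapping, the statistic converges in distribution to $Y=v(\frac12,p(X))^\top\zeta$, where $X=(\zeta_{1,1}-\zeta_{1,0})/\sqrt2\sim\mathcal N(0,1)$.

Split $\zeta$ into its component along the unit vector defining $X$ and an independent orthogonal part. The component of $v(\frac12,p(x))$ along that vector is
$$c(x)=\frac{v_{1,1}-v_{1,0}}{\sqrt2}=\Big[2-2\big(p(x)-\tfrac12\big)^2\Big]^{-1/2}\ge\frac1{\sqrt2}.$$
Therefore $Y\mid X\sim\mathcal N\big(c(X)X,\ 1-c(X)^2\big)$.

*The limit is not standard normal.* The function $c^2$ is bounded and Lipschitz. Gaussian integration by parts (Stein's identity [10]) gives
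$$\mathbb EY^2-1=\mathbb E\big[(X^2-1)c(X)^2\big]=\mathbb E\big[X\,(c^2)'(X)\big].$$
The derivative $(c^2)'(x)$ has the sign of $x$ where $\pi_{\min}<\Phi(x)<\pi_{\max}$, and it vanishes almost everywhere else. So $\mathbb EY^2>1$.

*The limit is not any other normal.* The conditional law of $Y$ gives
$$e^{-s^2/2}\,\mathbb Ee^{sY}=\int_{\mathbb R}\Phi'\big(x-s\,c(x)\big)\,dx.$$
Let $x_0=\Phi^{-1}(\pi_{\max})$ and let $s\to+\infty$. On $[x_0,\infty)$ the function $c$ is constant, so that part of the integral equals $\Phi(s\,c(x_0)-x_0)$ and tends to one. For large $s$, the remaining part is at most $\Phi(x_0-s/\sqrt2)$, which tends to zero.

If $Y$ were $\mathcal N(\mu,\tau^2)$, we would thus have $\exp\big(\mu s+(\tau^2-1)s^2/2\big)\to1$. This forces $\mu=0$ and $\tau^2=1$, contradicting $\mathbb EY^2>1$. $\square$
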